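\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\T}{^{\top}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\toD}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A short proof of asymptotic normality\\ for distributed estimators of spiked eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan and Hu estimate a spiked population eigenvalue by a weighted average of estimates computed on separate machines, and show that this average is asymptotically normal. Their argument quotes a central limit theorem for sample spikes and the consistency of the estimators that enter the weights. We give a short proof that includes these ingredients. It requires four moments, allows arbitrary spike directions, and treats spikes above and below the bulk together. One identity, obtained by deleting a single observation, gives the centering, the variance and the Gaussian limit. A mean value inequality carries the result from nonreal spectral parameters to the real axis. From random matrix theory we quote only the Mar\v{c}enko--Pastur law and the limits of the extreme eigenvalues in the model without spikes.
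\end{abstract}

\section{Introduction}

Let $X=(x_1,\dots,x_n)$ be a real $p\times n$ matrix whose entries are independent and identically distributed (i.i.d.) with mean zero, variance one and a finite fourth moment. Put $W=XX\T/n$, and suppose that $p/n\to y\in(0,1)$. Two classical theorems describe the spectrum of $W$. First, its empirical spectral distribution converges weakly to the Mar\v{c}enko--Pastur (M-P) law $F_y$, with density
\[
\frac{\sqrt{(y_+-t)(t-y_-)}}{2\pi yt}\quad\text{on }[y_-,y_+],\qquad y_\pm=(1\pm\sqrt y)^2 .
\]
Second, its largest and smallest eigenvalues converge to $y_+$ and $y_-$. Both statements hold almost surely \cite{MP,YBK,BaiYin,BS}, and we use them only in probability.

In the spiked model of \cite{J}, finitely many population eigenvalues differ from one. The limits of the corresponding sample eigenvalues were found in \cite{BaikS}. A central limit theorem (CLT) was proved for Gaussian data in \cite{Paul}, and under four moments in \cite{BaiYao}; the notes \cite{JY} give a streamlined account. These proofs need the spikes to lie in a block of coordinates that is independent of the others. In \cite{JB} the block structure is replaced by a delocalization or moment matching condition. Arbitrary directions are treated in \cite{BDWW}, using the isotropic local law and higher moments. The closest result to what is needed here is \cite{ZZPZ}, which covers the leading spikes under four moments, for arbitrary directions and a general bulk. It rests on a separate CLT for random quadratic forms and on exact separation of eigenvalues. The customary route to a CLT for such forms, as in \cite{BMP}, is to truncate the entries, decompose into martingale differences, compute the conditional variance, and analyze the mean separately.

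When the observations are stored on several machines, it is natural to average local estimates, as in \cite{Fan} for principal eigenspaces and \cite{DS} for regression. Yan and Hu \cite{YH} do this for spiked eigenvalues, with estimated inverse-variance weights; an online variant appears in \cite{YHZL}. Their main result, Theorem~4 of \cite{YH}, is the asymptotic normality of the weighted average. It follows from Slutsky's theorem once the local CLT and the consistency of the weights are known. These two facts carry the difficulty, and \cite{YH} takes them from \cite{BaiYao,ZZPZ}.

This paper proves both facts directly, in three steps.
\begin{enumerate}
\item Deleting one column of $X$ gives an identity, \eqref{master} below, for a quadratic form in $(W-z)^{-1}$ with $z$ nonreal. A linear test function gives the order of the fluctuations. A cubic one gives the eigenvector estimate needed for the weights. An exponential one gives the CLT.
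\item The bounds grow polynomially in $1/|\Im z|$, so a small power of them is integrable across the real axis. Subharmonicity then gives tightness at real $z$.
\item The number of sample eigenvalues above a deterministic point is read off from the sign of one scalar. This gives the distribution function of the estimator.
\end{enumerate}
The matrix is never truncated. We use no martingale, local law, Gaussian comparison, exact separation theorem or tail bound for extreme eigenvalues.

The individual devices have earlier sources. The normal approximation is Stein's \cite{Stein}. Shcherbina \cite{Sh} combined symmetry, deletion of one index and a differential equation for the characteristic function to study linear eigenvalue statistics, with truncation and martingale variance bounds as inputs. Tightness of random analytic functions through subharmonicity is in Shirai \cite{Shirai}, and is applied to resolvents away from the real axis in \cite{CD}. Bounds polynomial in $1/|\Im z|$ are familiar from \cite{HT}. The reduction to a matrix of fixed size built from the unspiked resolvent is standard \cite{BGN,BDWW}. Our contribution is the combination and the shorter proof it gives.

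Section~2 states the results for one machine, and Section~3 states the main theorem. Section~4 concerns the statistical error, and Section~5 is a brief discussion. The proofs are in the Appendix.

\section{Problem setup}

The observations are $Vx_1,\dots,Vx_n$, and the sample covariance matrix is
\[
S=VWV\T,\qquad V=L\diag(\sqrt{\alpha_1},\dots,\sqrt{\alpha_M},1,\dots,1)\,U\T .
\]
Here $L$ and $U$ are deterministic orthogonal matrices. The number $M$ and the spikes $\alpha_1\ge\dots\ge\alpha_M>0$, all different from one, are fixed. Let $l_k$ and $u_k$ be the $k$th columns of $L$ and $U$, and let $U_1=(u_1,\dots,u_M)$. The eigenvalues of $S$ are $\lambda_1\ge\dots\ge\lambda_p$, with orthonormal eigenvectors $\hat u_1,\dots,\hat u_p$. For a vector $a$ we write $|a|_4^4=\sum_r|a_r|^4$. The target is $\alpha=\alpha_k$.

\begin{assum}\label{a1}
As $n\to\infty$, $c:=p/n\to y\in(0,1)$.
\end{assum}
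\begin{assum}\label{a2}
The entries of $X$ are i.i.d.\ with a fixed real law of mean $0$, variance $1$ and fourth moment $\gamma_4<\infty$.
\end{assum}
\begin{assum}\label{a3}
The spike $\alpha$ is simple and $|\alpha-1|>\sqrt y$.
\end{assum}

Set $j=k$ if $\alpha>1$, and $j=p-M+k$ if $\alpha<1$. The function
\[
\phi(a)=a+\frac{ca}{a-1},\qquad \phi'(a)=1-\frac{c}{(a-1)^2},
\]
maps $(0,1-\sqrt c)$ and $(1+\sqrt c,\infty)$ increasingly onto the two components of $(0,\infty)\setminus\operatorname{supp}F_c$. The local estimator is
\[
\hat\alpha=\phi^{-1}(\lambda_j)=\tfrac12\Big\{\lambda_j+1-c\pm\sqrt{(\lambda_j+1-c)^2-4\lambda_j}\Big\},
\]
where $\pm$ is the sign of $\alpha-1$. Here and below, an estimator may be given any value when its formula is undefined. The proofs show that this has probability tending to zero.

\begin{theorem}\label{local}
Under Assumptions \ref{a1}--\ref{a3}, $\sqrt n(\hat\alpha-\alpha)/\sigma\toD\mathcal N(0,1)$, where
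\begin{equation}\label{sigma}
\sigma^2=\alpha^2\Big\{\kappa q+\frac{2}{\phi'(\alpha)}\Big\},\qquad \kappa=\gamma_4-3,\quad q=|u_k|_4^4 .
\end{equation}
\end{theorem}

\begin{rem}
This is Theorem~1 of \cite{YH}, whose variance formula is the one for real data. Since $\kappa q\ge-2$, the variance is bounded above and away from zero. We divide by $\sigma$ because $q$ need not converge. The estimator must use $p/n$: substituting its limit $y$ shifts the estimate by a quantity of order $p/n-y$, which is negligible only if $p/n-y=o(n^{-1/2})$; see \cite{JY}.
\end{rem}

To estimate $\kappa q$, Yan and Hu use two statistics from \cite{ZZPZ}, given by (2.30) and (2.18) in its arXiv version. The second is based on Mestre's method \cite{Mestre}. They are
\[
\hat\kappa=\frac{n^{-1}\sum_{i}(\|Vx_i\|^2-\tr S)^2-2\{\tr S^2-n^{-1}(\tr S)^2\}}{\sum_r S_{rr}^2},
\qquad
\hat q=\sum_{r=1}^p\Big(\sum_{i=1}^p\theta_i\hat u_{ir}^2\Big)^2,
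\]
where
\[
\theta_i=\frac{\lambda_j}{\lambda_j-\lambda_i}-\frac{\nu_j}{\nu_j-\lambda_i}\quad(i\ne j),
\qquad
\theta_j=1+\sum_{i\ne j}\Big(\frac{\lambda_i}{\lambda_j-\lambda_i}-\frac{\nu_i}{\lambda_j-\nu_i}\Big).
\]
(The two cases are interchanged in Lemma~2 of \cite{YH}; we follow \cite{ZZPZ}.) The numbers $\nu_1\ge\dots\ge\nu_p$ are defined by
\begin{equation}\label{psi}
\psi(z):=1-\frac1n\sum_{i=1}^p\frac{\lambda_i}{\lambda_i-z}=\prod_{i=1}^p\frac{z-\nu_i}{z-\lambda_i}.
\end{equation}
They are the eigenvalues of $\diag(\lambda_i)-n^{-1}(\sqrt{\lambda_i\lambda_{i'}})_{i,i'}$, so they are real and $\lambda_1\ge\nu_1\ge\lambda_2\ge\dots\ge\lambda_p\ge\nu_p$.

Both \cite{YH} and \cite{ZZPZ} introduce $\hat q$ for symmetric $V$. To cover every $V$ we add an alternative. Hold out $\lfloor\sqrt n\rfloor$ observations, and compute the $j$th sample eigenvector from the others. Let $\hat m_2$ and $\hat m_4$ be the averages of the second and fourth powers of the projections of the held-out observations on this vector.

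\begin{lemma}\label{nuisance}
Under Assumptions \ref{a1}--\ref{a3}:
\begin{enumerate}
\item[(i)] $\hat\kappa\toP\kappa$;
\item[(ii)] $\hat q-|l_k|_4^4\toP0$, and in particular $\hat q-q\toP0$ if $V$ is symmetric;
\item[(iii)] $\hat m_4/\hat m_2^2-3-\kappa q\,\phi'(\alpha)^2\toP0$.
\end{enumerate}
\end{lemma}

\section{Weighted average estimator}

There is now a fixed number $m$ of machines. Machine $\ell$ holds the $n_\ell$ columns of $VX^{(\ell)}$, and $n=\sum_\ell n_\ell$. A subscript $\ell$ marks a quantity of Section~2 formed on that machine.

\begin{assum}\label{a4}
The matrices $X^{(\ell)}$ are independent. Assumptions \ref{a1}--\ref{a3} hold on each machine, with $p/n_\ell\to y_\ell$ and with an entry law that may depend on $\ell$.
\end{assum}
\begin{assum}\label{a5}
An initial estimator satisfies $\bar\alpha\toP\alpha$.
\end{assum}

By Theorem~\ref{local}, any $\hat\alpha_\ell$ can serve as $\bar\alpha$. Define
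\[
\mathcal I=\sum_{\ell=1}^m\frac{n_\ell}{\sigma_\ell^2},\qquad
\omega_\ell=\frac{n_\ell/\sigma_\ell^2}{\mathcal I},\qquad
\hat\omega_\ell=\frac{n_\ell/\hat\sigma_\ell^2}{\sum_i n_i/\hat\sigma_i^2},\qquad
\tilde\alpha=\sum_{\ell=1}^m\hat\omega_\ell\hat\alpha_\ell .
\]
The variance estimator is either that of \cite{YH},
\begin{equation}\label{w1}
\hat\sigma_\ell^2=\bar\alpha^2\Big\{\hat\kappa_\ell\hat q_\ell+\frac{2}{\phi_\ell'(\bar\alpha)}\Big\}\qquad(V\text{ symmetric}),
\end{equation}
or
\begin{equation}\label{w2}
\hat\sigma_\ell^2=\bar\alpha^2\Big\{\frac{\hat m_{4,\ell}/\hat m_{2,\ell}^2-3}{\phi_\ell'(\bar\alpha)^2}+\frac{2}{\phi_\ell'(\bar\alpha)}\Big\}\qquad(V\text{ arbitrary}).
\end{equation}
With \eqref{w1}, the next theorem comprises Theorems 2--4 of \cite{YH}.

\begin{theorem}[Consistency and asymptotic normality]\label{main}
Under Assumptions \ref{a4} and \ref{a5}, with either \eqref{w1} or \eqref{w2}, we have $\hat\omega_\ell-\omega_\ell\toP0$, $\tilde\alpha\toP\alpha$, and
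\[
\sqrt{\mathcal I}\,(\tilde\alpha-\alpha)\toD\mathcal N(0,1).
\]
That is, $\sqrt n(\tilde\alpha-\alpha)$ is asymptotically normal with mean zero and variance $n/\sum_\ell (n_\ell/\sigma_\ell^2)$.
\end{theorem}

\begin{rem}
The symmetry condition in \eqref{w1} enters \cite{YH} through its Lemma~2, and it cannot simply be omitted. For general $V$, the proof shows that the weights from \eqref{w1} approach weights $\omega_\ell^*$ formed with $l_k$ in place of $u_k$. The estimator remains asymptotically normal, with variance $\sum_\ell\omega_\ell^{*2}\sigma_\ell^2/n_\ell$. By Cauchy--Schwarz, this exceeds $1/\mathcal I$ unless $\omega^*=\omega$. For example, take $\pm1$ entries, $u_k=(1,0,\dots,0)\T$ and $l_k=p^{-1/2}(1,\dots,1)\T$. Then $\omega_\ell^*/\omega_\ell$ is asymptotically proportional to $y_\ell$.
\end{rem}

\section{Statistical error analysis}

Let $\|T\|_{\psi_2}=\sup_{r\ge1}r^{-1/2}(\E|T|^r)^{1/r}$. Theorem~5 of \cite{YH} deduces the bound $\|\tilde\alpha-\alpha\|_{\psi_2}\le C\mathcal I^{-1/2}$ from asymptotic normality. This bound needs a qualification. Take $m=k=1$, $\alpha>1$, diagonal $V$ with $V_{11}^2=\alpha$, and Gaussian entries. Then $\lambda_1\ge\alpha X_{11}^2/n$, and $\hat\alpha\ge\lambda_1/2$ whenever $\lambda_1>(1+\sqrt c)^2$. The tail of $\hat\alpha$ is thus no lighter than exponential, so its $\psi_2$ norm is infinite for every $n$. The bound does hold outside an event of vanishing probability.

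\begin{proposition}\label{error}
In the setting of Theorem~\ref{main}, there are events $E_n$ with $\Pp(E_n)\to1$ and an absolute constant $C$ such that $\|(\tilde\alpha-\alpha)1_{E_n}\|_{\psi_2}\le C\mathcal I^{-1/2}$ for all large $n$.
\end{proposition}

\section{Discussion}

Two features keep the proof short. Every resolvent expectation is estimated at a nonreal point, where the resolvent is bounded deterministically. The event that $W$ has no stray eigenvalue enters only afterwards, so no rate is needed for its probability. Also, the quadratic form is centered from the start at its M-P value, so there is no separate calculation of its mean.

We have kept to the model of \cite{YH}, in which the nonspiked eigenvalues equal one. The general bulk allowed in \cite{ZZPZ}, and a number of machines that grows with $p$, are not treated.

\section*{Appendix}

Until Section A.5 we work on one machine. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_2$ for the norm of $L^2(\Pp)$.

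\subsection*{A.1. Elementary facts}

Let $x$ be a column of $X$. For deterministic complex symmetric matrices $A$ and $B$, expansion gives
\begin{equation}\label{cov}
\E(x\T Ax-\tr A)(x\T Bx-\tr B)=2\tr AB+\kappa\sum_rA_{rr}B_{rr}.
\end{equation}
In particular $\E|a\T x|^4\le C\|a\|^4$. Moreover,
\begin{equation}\label{ui}
\text{the variables } |a\T x|^4,\quad \|a\|\le1,\ p\ge1,\quad\text{are uniformly integrable.}
\end{equation}
Indeed, split each coordinate of $x$ into a bounded centered part and a centered part of $L^4$ norm at most $\delta$. This splits $a\T x$ into a term bounded in $L^6$ and a term of $L^4$ norm at most $C\delta$.

The Stieltjes transform $s(z)=\int(t-z)^{-1}dF_c(t)$ solves $czs^2+(z+c-1)s+1=0$. With $h=1+zs$ and $b=(1+cs)^{-1}$, this equation gives
\begin{equation}\label{mp}
h=bs,\qquad (b-z)s=1,\qquad b=1-ch .
\end{equation}
Let $z=\phi(a)$, where $a>0$ and $|a-1|>\sqrt c$. The quadratic then has the distinct roots $-1/(a-1+c)$ and $(1-a)/(ca)$. The second decreases in $a$, whereas $s\circ\phi$ is continuous and increasing. Hence
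\begin{equation}\label{values}
s=-\frac1{a-1+c},\qquad s'=\frac{s^2}{\phi'(a)},\qquad h=\frac1{1-a},\qquad b=\frac za\qquad\text{at }z=\phi(a).
\end{equation}

Put $\mu=\phi(\alpha)$. Fix $\rho\in(0,1/3)$ so that, for large $n$, the disc $\mathcal D=\{|z-\mu|\le3\rho\}$ is at distance at least $\rho$ from $\{0\}\cup\operatorname{supp}F_c$. The functions $s$, $h$, $b$ and $1/b$ are uniformly bounded on $\mathcal D$. Let $\Omega_n$ be the event that every eigenvalue of $W$ is within $\rho/2$ of $\operatorname{supp}F_c$. Then $\Pp(\Omega_n)\to1$. On $\Omega_n$ the resolvent $R(z)=(W-z)^{-1}$ is analytic in $\mathcal D$, with $\|R\|+\|R'\|\le C$. Quantities that involve $R$ at real points are set to zero outside $\Omega_n$.

\subsection*{A.2. The resolvent of $W$}

\begin{lemma}\label{res}
Let $u$ be any sequence of deterministic real unit vectors, and put
\[
\xi(z)=\sqrt n\,\{u\T R(z)u-s(z)\},\qquad v=R(\mu)u .
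\]
\begin{enumerate}
\item[(a)] $\sup_{|z-\mu|\le\rho}\{|\xi(z)|+|\xi'(z)|\}=O_P(1)$.
\item[(b)] $|O(v-s(\mu)u)|_4\toP0$ for any deterministic orthogonal matrices $O$.
\item[(c)] $\E e^{\mathrm it\xi(\mu)}-e^{-\varsigma^2t^2/2}\to0$ for real $t$, where $\varsigma^2=h^2(2s'+\kappa|u|_4^4s^2)$, evaluated at $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z\in\mathcal D$ and $\eta=|\Im z|>0$. The letter $K$ denotes a bound $C\eta^{-N}$, where $C$ and $N\ge1$ may change from line to line but do not depend on $n$, $z$ or $u$.

\medskip\noindent\emph{Step 1: deleting a column.}
Let $R_i$ be the resolvent of $W-x_ix_i\T/n$, and let $\beta_i=(1+x_i\T R_ix_i/n)^{-1}$. The Sherman--Morrison formula gives
\begin{equation}\label{sm}
R=R_i-\frac{\beta_i}{n}R_ix_ix_i\T R_i,\qquad I+zR=WR=\frac1n\sum_{i=1}^n\beta_ix_ix_i\T R_i .
\end{equation}
Write $x=x_1$ and $\beta=\beta_1$, and let $\E_1$ denote integration over $x$ alone. Put
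\[
\tau=\frac{\tr R}n,\qquad \tau_1=\frac{\tr R_1}n,\qquad b_1=\frac1{1+\tau_1},\qquad \varepsilon=\frac{x\T R_1x}{n}-\tau_1 .
\]
For $t\ge0$ we have $\Im\{z/(t-z)\}/\Im z\ge0$. Therefore $\beta$, $b_1$ and $(1+\tau)^{-1}$ have modulus at most $|z|/\eta$. Since $|1/\beta|\ge\eta\|R_1x\|^2/n$, \eqref{sm} also gives $|\tau-\tau_1|\le1/(n\eta)$. By \eqref{cov}, $\E_1|\varepsilon|^2\le K/n$. From
\begin{equation}\label{beta}
\beta-b_1=-\beta b_1\varepsilon=-b_1^2\varepsilon-b_1\varepsilon(\beta-b_1)
\end{equation}
we get $\|\beta-b_1\|_2\le Kn^{-1/2}$ and $|\E_1(\beta-b_1)|\le K/n$.

\medskip\noindent\emph{Step 2: the trace.}
Let $Q(\tau)=(1+\tau)^{-1}-1+c+z\tau$. Taking the trace in \eqref{sm} shows that $Q(\tau)=(1+\tau)^{-1}-n^{-1}\sum_i\beta_i$. By symmetry of the columns,
\[
\|Q(\tau)\|_2^2=\E\big[\{(1+\tau)^{-1}-\beta\}\overline{Q(\tau)}\big].
\]
Replace $\tau$ by $\tau_1$ in the first factor and then in the second. Each factor changes by at most $K/n$. Integrating over $x$ and using Step~1, we obtain
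\[
\|Q(\tau)\|_2^2\le Kn^{-1}\|Q(\tau)\|_2+Kn^{-3/2},\qquad\text{so}\qquad\|Q(\tau)\|_2\le Kn^{-3/4}.
\]
The equation for $s$ gives the factorization $(1+\tau)Q(\tau)=z(\tau-cs)\{\tau-1/(zs)\}$. Since $\Im(zs)=\Im z\int t|t-z|^{-2}dF_c(t)$, the imaginary part of $1/(zs)$ has modulus at least $\eta/C$ and sign opposite to that of $\Im\tau$. Thus $|\tau-cs|\le K|Q(\tau)|$, and
\begin{equation}\label{trace}
\|b_1-b\|_2\le Kn^{-3/4}.
\end{equation}

\medskip\noindent\emph{Step 3: the basic identity.}
Put
\[
w=R_1u,\qquad Y=(u\T x)(w\T x),\qquad Z=(w\T x)^2,\qquad \xi_1=\sqrt n(u\T w-s).
\]
Then $w$ and $\xi_1$ are independent of $x$, and $\E_1|Y|^2+\E_1|Z|^2\le K$. By \eqref{sm}, $\sqrt n(\xi-\xi_1)=-\beta Z$ and
\[
D:=\beta Y-b\,u\T Ru=b(Y-\E_1Y)+(\beta-b)Y+b\beta Z/n .
\]
By \eqref{mp}, $\xi=-s\sqrt n\,\{u\T(I+zR)u-b\,u\T Ru\}$. Insert \eqref{sm} and use symmetry of the columns again. For any continuous $\Phi$ this gives $\E[\xi\Phi(\xi)]=-s\sqrt n\,\E[D\Phi(\xi)]$, that is,
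\begin{equation}\label{master}
\E[\xi\Phi(\xi)]=-s\,\E\big[D\sqrt n\{\Phi(\xi)-\Phi(\xi_1)\}\big]-s\,\E\big[\sqrt n(\E_1D)\Phi(\xi_1)\big].
\end{equation}
To bound $\E_1D$, use \eqref{beta} to write
\[
\E_1D=(b_1-b)u\T w-b_1^2\E_1[\varepsilon Y]-b_1\E_1[\varepsilon(\beta-b_1)Y]+b\E_1[\beta Z]/n .
\]
By \eqref{cov}, $n\E_1[\varepsilon Y]=2u\T R_1w+\kappa\sum_r(R_1)_{rr}u_rw_r$, which has modulus at most $K$. Apply \eqref{trace} to the first term and conditional Cauchy--Schwarz to the third. This yields
\begin{equation}\label{drift}
\sqrt n\,\|\E_1D\|_2\le Kn^{-1/4}+K\|(\beta-b_1)Y\|_2\le K .
\end{equation}

\medskip\noindent\emph{Step 4: proof of (a).}
Take $\Phi(\xi)=\bar\xi$ in \eqref{master}. Then $\|\xi\|_2^2\le K+K\|\xi\|_2$, so
\begin{equation}\label{l2}
\|\xi(z)\|_2\le C|\Im z|^{-N},\qquad z\in\mathcal D\setminus\mathbb R .
\end{equation}
Let $\delta=1/(2N)$. On $\Omega_n$ the function $|\xi|^\delta$ is subharmonic in $\mathcal D$. The mean value inequality on discs of radius $\rho$, with $dA$ denoting area, gives
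\[
\E\Big[1_{\Omega_n}\sup_{|z-\mu|\le2\rho}|\xi(z)|^\delta\Big]\le\frac1{\pi\rho^2}\int_{\mathcal D}\E|\xi(z)|^\delta\,dA\le C\int_{\mathcal D}|\Im z|^{-1/2}\,dA\le C .
\]
Cauchy's estimate for $\xi'$ completes the proof of (a).

\medskip\noindent\emph{Step 5: Stein's equation.}
From now on $z=\mu+\mathrm i\eta$, with $\eta\in(0,\rho)$ fixed as $n\to\infty$. Put $\zeta=\Re\xi(z)$ and $\zeta_1=\Re\xi_1$. Both lie in $[-2\sqrt n/\eta,2\sqrt n/\eta]$. Let $f=f_n$ be real functions such that $f(0)$, $f'$ and $f''$ are bounded on this interval, uniformly in $n$.

By \eqref{ui}, $|Y|^2$ and $|Z|^2$ are uniformly integrable. So the product of $Y$ or $Z$ with a bounded variable that tends to zero in probability tends to zero in $L^2$. This applies to $\beta-b_1$, to $\beta-b$ and to $\min(1,|Z|/\sqrt n)$. Hence, with errors that tend to zero in $L^2$,
\[
\sqrt n\,\E_1D=o(1),\qquad D=b(Y-\E_1Y)+o(1),\qquad
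\sqrt n\{f(\zeta)-f(\zeta_1)\}=-f'(\zeta_1)\Re(bZ)+o(1).
\]
The first relation uses \eqref{drift}. The last uses Taylor's formula, whose remainder is $O(|Z|\min(1,|Z|/\sqrt n))$. Also $\|f(\zeta_1)\|_2=O(1)$ by \eqref{l2}, and $\|f'(\zeta)-f'(\zeta_1)\|_2\to0$. Take $\Phi(\xi)=f(\Re\xi)$ in \eqref{master}, use $sb=h$, and take real parts:
\begin{equation}\label{stein}
\E[\zeta f(\zeta)]=\E[\Gamma f'(\zeta)]+o(1),\qquad \Gamma=\Cov_1\{\Re(hY),\Re(bZ)\}.
\end{equation}
Here $\Cov_1$ is the covariance under $\E_1$, and $|\Gamma|\le K$.

\medskip\noindent\emph{Step 6: proof of (b).}
The choice $f(t)=t^3/n$ is admissible in \eqref{stein}. Together with \eqref{l2} it gives $\E\zeta^4=o(n)$. This holds for every sequence $u$, and therefore uniformly over unit vectors. By polarization, the coordinates of $O\Re\{R(z)-s(z)\}u$ have fourth moments $o(1/n)$, uniformly. The $|\cdot|_4$ norm of this vector thus tends to zero in probability. On $\Omega_n$ it differs from $O(v-s(\mu)u)$ by at most $C\eta$ in Euclidean norm, and hence in $|\cdot|_4$. Since $\eta$ is arbitrary, (b) follows.

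\medskip\noindent\emph{Step 7: proof of (c).}
By (a) and (b), with $s$ and $s'$ evaluated at $\mu$,
\begin{equation}\label{v}
u\T v=s+o_P(1),\qquad \|v\|^2=s'+o_P(1),\qquad \sum_ru_rv_r^3=s^3|u|_4^4+o_P(1).
\end{equation}
The second relation uses $R'=R^2$, and the third uses H\"older's inequality. By \eqref{sm}, $\|w-R(z)u\|\le K\|x\||w\T x|/n=o_P(1)$. Thus $\|w-v\|\le C\eta+o_P(1)$.

Now $\Gamma$ is a deterministic function of $(w,h,b)$. It is Lipschitz on bounded sets, uniformly in $p$, because $\E|a\T x|^4\le C\|a\|^4$. By \eqref{cov} and \eqref{v}, its value at $(v,h(\mu),b(\mu))$ is
\[
hb\Big\{2(u\T v)\|v\|^2+\kappa\sum_ru_rv_r^3\Big\}=\varsigma^2+o_P(1).
\]
As $|\Gamma|\le K$, we get $\limsup_n\E|\Gamma-\varsigma^2|\le C\eta$, with $C$ independent of $\eta$.

Let $\chi(t)=\E e^{\mathrm it\zeta}$. Applying \eqref{stein} to sines and cosines gives
\[
\limsup_n|\chi'(t)+\varsigma^2t\chi(t)|\le C|t|\eta .
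\]
Multiply by $e^{\varsigma^2t^2/2}$ and integrate from $0$ to $t$; the integrand is bounded by \eqref{l2}. We obtain $\limsup_n|\chi(t)-e^{-\varsigma^2t^2/2}|\le C_t\eta$. Finally, $|\xi(\mu)-\zeta|\le\eta\sup_{|z-\mu|\le\rho}|\xi'(z)|$ on $\Omega_n$. By (a), letting $\eta\to0$ proves (c).
\end{proof}

\subsection*{A.3. Proof of Theorem \ref{local}}

From here on $u=u_k$. Let $J=\diag\{\alpha_i/(\alpha_i-1)\}_{i\le M}$. Since $(V\T V)^{-1}=I-U_1J^{-1}U_1\T$,
\begin{equation}\label{congr}
S-z=V(W-z+zU_1J^{-1}U_1\T)V\T .
\end{equation}
Define the $M\times M$ matrix
\begin{equation}\label{H}
H(z)=J+zU_1\T R(z)U_1=\diag\Big\{h(z)-\frac1{1-\alpha_i}\Big\}+zU_1\T\{R(z)-s(z)\}U_1 .
\end{equation}
By Lemma~\ref{res}(a) and polarization, the last term is $O_P(n^{-1/2})$ uniformly in $|z-\mu|\le\rho$.

Let $N_+$ and $N_-$ count positive and negative eigenvalues. The inertia of a symmetric matrix is the sum of the inertias of an invertible diagonal block and of its Schur complement. For real $z\in\mathcal D$, apply this to both diagonal blocks of
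\[
\begin{pmatrix}(W-z)/z&U_1\\U_1\T&-J\end{pmatrix}.
\]
In view of \eqref{congr}, on $\Omega_n$ we get
\[
N_+(S-z)=N_+(W-z)+N_-(H(z))-N_-(J).
\]

Take $z=\phi(a)$, with $a$ in a small fixed neighborhood of $\alpha$, so that $h(z)=1/(1-a)$. Consider $H(z)$ without its $k$th row and column. With probability tending to one, this block has a bounded inverse, and it has one negative eigenvalue for each $i$ with $1/(1-\alpha_i)>1/(1-\alpha)$.
\begin{itemize}
\item If $\alpha>1$, there are $N_-(J)+k-1$ such indices, and $N_+(W-z)=0$.
\item If $\alpha<1$, there are $N_-(J)-(M-k+1)$ such indices, and $N_+(W-z)=p$.
\end{itemize}
In both cases, writing $G(a)$ for the scalar Schur complement of the block,
\begin{equation}\label{count}
N_+(S-z)=j-1+1\{G(a)<0\},\qquad
G(a)=\frac1{1-a}-\frac1{1-\alpha}+\frac{z\xi(z)}{\sqrt n}+O_P(n^{-1}).
\end{equation}

First take $a=\alpha\pm\delta$, for small fixed $\delta>0$. Then \eqref{count} shows that, with probability tending to one,
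\begin{equation}\label{isolated}
\lambda_j\text{ is the only eigenvalue of $S$ in }(\phi(\alpha-\delta),\phi(\alpha+\delta)].
\end{equation}
In particular $\lambda_j-\mu\toP0$. Next take $a=\alpha+t/\sqrt n$. Then $\xi(z)=\xi(\mu)+o_P(1)$ by Lemma~\ref{res}(a), and \eqref{count} gives
\[
\Pp\{\sqrt n(\hat\alpha-\alpha)>t\}=\Pp\{\lambda_j>z\}+o(1)=\Pp\{-(1-\alpha)^2\mu\,\xi(\mu)+o_P(1)>t\}+o(1).
\]
By \eqref{values}, $(1-\alpha)^4\mu^2\varsigma^2=\sigma^2$. Lemma~\ref{res}(c) now proves the theorem along any subsequence on which $\sigma$ converges. This suffices, since $\sigma$ is bounded above and away from zero.\qed

\subsection*{A.4. Proof of Lemma \ref{nuisance}}

Let $O=LU\T$. The matrix $S-OWO\T$ has rank at most $2M$, so $S$ also obeys the M-P law. Moreover $\|S\|\le C$ on $\Omega_n$.

\medskip\noindent\emph{Part (i).}
The variable $(\|Vx_i\|^2-p)/\sqrt p$ differs by $o(1)$ in $L^2$ from $(\|x_i\|^2-p)/\sqrt p$. The latter is a normalized sum of centered i.i.d.\ variables of variance $\gamma_4-1$, so its squares are uniformly integrable. The weak law of large numbers therefore gives
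\[
\frac1{np}\sum_i(\|Vx_i\|^2-\tr S)^2\toP\gamma_4-1 .
\]
The first two moments of $F_y$ are $1$ and $1+y$, so $p^{-1}\{\tr S^2-n^{-1}(\tr S)^2\}\toP1$. Finally,
\[
\E\sum_r(S_{rr}-1)^2\le Cp/n+\tr(VV\T-I)^2\le C,
\]
so $p^{-1}\sum_rS_{rr}^2\toP1$. These three limits give $\hat\kappa\toP\gamma_4-3$.

\medskip\noindent\emph{The sample eigenvector.}
Put $e=J^{-1}U_1\T V\T\hat u_j$. By \eqref{congr}, $V\T\hat u_j=-\lambda_jR(\lambda_j)U_1e$. Hence $e\ne0$ and $H(\lambda_j)e=0$. By \eqref{H}, $H(\lambda_j)$ converges in probability to a diagonal matrix whose only zero diagonal entry is the $k$th. So, up to sign, $e/\|e\|$ converges to the $k$th coordinate vector. Consequently
\begin{equation}\label{evec}
V\T\hat u_j\ \text{ is proportional to }\ v+o_P(1),
\end{equation}
with the error measured in Euclidean norm. In the rest of the proof, $s$ and $s'$ are evaluated at $\mu$.

\medskip\noindent\emph{Part (iii).}
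Apply \eqref{evec} to the retained observations, whose dimension ratio also tends to $y$. Let $a$ be the unit vector in the direction of the resulting $V\T\hat u_j$. By Lemma~\ref{res}(b), \eqref{v} and \eqref{values},
\[
|a|_4^4=qs^4/s'^2+o_P(1)=q\,\phi'(\alpha)^2+o_P(1).
\]
The held-out projections are a common multiple of the variables $a\T x_i$. Given $a$, these are i.i.d.\ with second moment $1$ and fourth moment $3+\kappa|a|_4^4$. By \eqref{ui}, the weak law for both moments holds uniformly in $a$. This proves (iii).

\medskip\noindent\emph{Part (ii).}
Let $d=v-su$. By Lemma~\ref{res} and \eqref{v},
\[
U_1\T d=o_P(1),\qquad \|d\|^2=s'-s^2+o_P(1),\qquad |Od|_4=o_P(1).
\]
Apply $(V\T)^{-1}$ to \eqref{evec}. It follows that $\hat u_j$ is proportional to $s\alpha^{-1/2}l_k+Od+o_P(1)$. The first two terms are asymptotically orthogonal, since $l_k\T Od=u\T d$. Normalizing and using \eqref{values}, we get
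\begin{equation}\label{l4}
|\hat u_j|_4^4=\frac{|l_k|_4^4}{\vartheta^2}+o_P(1),\qquad
\vartheta=1+\alpha\Big(\frac{s'}{s^2}-1\Big)=\frac{\mu}{\alpha\phi'(\alpha)} .
\end{equation}

It remains to find the coefficients $\theta_i$. We work on events of probability tending to one. By \eqref{isolated}, there is a closed disc $B\subset\mathcal D$ about $\mu$, of fixed radius, whose distance from all $\lambda_i$ with $i\ne j$ is bounded below. Let $\psi_*$ be the function $\psi$ of \eqref{psi} with the $j$th summand omitted. By the M-P law and $b=1-ch$, we have $\sup_B|\psi_*-b|\toP0$. The function $b$ is bounded away from zero on $B$ and is positive on its real diameter. By Rouch\'e's theorem,
\[
(z-\lambda_j)\psi(z)=(z-\lambda_j)\psi_*(z)+\lambda_j/n
\]
has exactly one zero $\nu$ in $B$. It satisfies $0<\lambda_j-\nu=\lambda_j/\{n\psi_*(\nu)\}=O_P(n^{-1})$, so $\nu=\nu_j$ by interlacing. Hence $\max_{i\ne j}|\theta_i|=O_P(n^{-1})$. Since $\sum_i\hat u_{ir}^2=1$ for each $r$,
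\begin{equation}\label{qhat}
\hat q^{1/2}=|\theta_j|\,|\hat u_j|_4^2+O_P(n^{-1/2}).
\end{equation}

The function
\[
\Pi(z)=\prod_{i\ne j}\frac{z-\nu_i}{z-\lambda_i}=\psi(z)\,\frac{z-\lambda_j}{z-\nu_j}
\]
is analytic on $B$, and $\Pi-b\toP0$ uniformly on the boundary of $B$. By Cauchy's formula, $\Pi-b$ and its derivative tend to zero in probability at $\lambda_j$. Therefore
\[
\theta_j=1-\lambda_j\frac{\Pi'(\lambda_j)}{\Pi(\lambda_j)}=1-\mu\frac{b'(\mu)}{b(\mu)}+o_P(1)=\vartheta+o_P(1).
\]
The last equality comes from differentiating $b(\phi(a))=\phi(a)/a$. With \eqref{l4} and \eqref{qhat}, this gives $\hat q-|l_k|_4^4\toP0$. If $V$ is symmetric, then $VV\T=V\T V$, and $l_k=\pm u_k$ because $\alpha$ is simple.\qed

\subsection*{A.5. Proofs of Theorem \ref{main} and Proposition \ref{error}}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma~\ref{nuisance} and Assumption~\ref{a5} give $\hat\sigma_\ell^2-\sigma_\ell^2\toP0$, for both \eqref{w1} and \eqref{w2}. The numbers $\sigma_\ell^2$ and $n_\ell/n$ are bounded above and away from zero. Hence so are the $\omega_\ell$, and $\hat\omega_\ell-\omega_\ell\toP0$.

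The variables $T_\ell=\sqrt{n_\ell}(\hat\alpha_\ell-\alpha)/\sigma_\ell$ are independent. By Theorem~\ref{local}, they converge jointly to a standard Gaussian vector. Since $\sum_\ell\hat\omega_\ell=1$,
\[
\sqrt{\mathcal I}\,(\tilde\alpha-\alpha)=\sum_{\ell=1}^m\frac{\hat\omega_\ell}{\sqrt{\omega_\ell}}\,T_\ell=\sum_{\ell=1}^m\sqrt{\omega_\ell}\,T_\ell+o_P(1).
\]
The vector $(\sqrt{\omega_\ell})_\ell$ is deterministic and has length one. Along any subsequence on which it converges, the right side tends to $\mathcal N(0,1)$. So the whole sequence does. Consistency follows because $\mathcal I\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{error}]
Let $T=\sqrt{\mathcal I}(\tilde\alpha-\alpha)$. For fixed $A$, Theorem~\ref{main} gives $\limsup_n\E[e^{T^2/4}1\{|T|\le A\}]\le\sqrt2$. Choose $A_n\to\infty$ so slowly that this expectation, with $A=A_n$, is at most $2$ for large $n$. Put $E_n=\{|T|\le A_n\}$. Then $\Pp(E_n)\to1$ and $\E\exp(T^21_{E_n}/4)\le3$, which bounds $\|T1_{E_n}\|_{\psi_2}$ by an absolute constant.
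\end{proof}

\end{document}
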